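# What does CMA-ES optimize? A tail-extrapolation proof of polynomial-time convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance matrix adaptation evolution strategy (CMA-ES) is a standard derivative-free optimizer: draw a population from a Gaussian, keep the best fraction, and refit. Its convergence theory covers ellipsoidal objectives and, to our knowledge, gives no running-time bound in terms of the dimension. We prove that, with a large population and small learning rates, CMA-ES minimizes every convex function on $\mathbb R^d$ that attains its minimum. Accuracy $\varepsilon$ takes $O(d^2\log d\cdot\log(d/\varepsilon))$ generations of $\widetilde O(d^3)$ samples. Neither smoothness nor strong convexity is needed, and the condition number and the initial state enter only through logarithms. The proof has a parallel in tail extrapolation, an idea from best-of-$N$ post-training of language models. We show that the first two moments of the selected fraction control what the update does to every better point, however far out in the tail it lies. The same lemma shows that the cross-entropy method matches best-of-$N$ sampling on quasi-convex functions within $\widetilde O((d+\log N)^2)$ generations.

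## 1 Introduction

Many derivative-free optimizers maintain a Gaussian search distribution. In each generation they sample a population, rank it, and move the mean and covariance toward the best samples. CMA-ES (Hansen and Ostermeier, 2001; Hansen et al., 2003) and the cross-entropy method (Rubinstein, 1999) are the best-known examples. They use only comparisons, and covariance adaptation makes them effective on badly conditioned problems.

Theory explains little of this. Explicit rates are known for strategies with isotropic sampling, and those rates deteriorate with the condition number (Jägersküpper, 2006; Akimoto et al., 2022). For CMA-ES itself, Gissler (2024) proved linear convergence on ellipsoidal functions by an ergodic argument. That result is asymptotic. We know of no polynomial bound even for convex quadratics, and of no convergence proof for general convex functions. The obstacle is premature convergence: selection shrinks the covariance, and the search may collapse while the minimizer is still many standard deviations away. We therefore ask:

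> *Does CMA-ES minimize every convex function in time polynomial in $d$ and $\log(1/\varepsilon)$?*

Our approach has a parallel in language-model post-training. Li, Qian and Mou (2026) study a sampler that is judged by its best of $N$ draws but trained on much smaller groups. They show that, if the reward tail is Gaussian, statistics of the top $\alpha$ fraction of a small group determine an update that improves the far tail. An evolution strategy faces an extreme form of this mismatch, since sampling a near-minimizer directly may take exponentially many draws. The Gaussian tail model fails near a minimum, but convexity can take its place. This leads to three results.

- We prove a tail-extrapolation inequality for convex sets. It bounds the variance that selection removes in the direction of any better point (Lemma 1). As a consequence, each generation of CMA-ES increases a best-of-$N$ surrogate objective by a fixed amount (Proposition 1).
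- We answer the question affirmatively for a specified choice of parameters (Theorem 1). The number of generations matches the iteration count of the ellipsoid method up to logarithms, and it is tight up to logarithms for these parameters (Proposition 2).
- We give a polynomial bound for the cross-entropy method on quasi-convex functions (Theorem 2).

Our parameters are not the software defaults. We use equal recombination weights, a population of size $\widetilde O(d^3)$, smaller covariance learning rates, and stronger step-size damping. The default setting remains open. Appendix A discusses earlier work and the ideas we borrow from it.

## 2 Problem setup and tail-aware objective

### 2.1 Search distribution and selected set

The search distribution is $P_\theta=\mathcal N(m,AA^\top)$, where $\theta=(m,A)$ and $A$ is positive definite. The *standard coordinate* of a point $x$ is $y=A^{-1}(x-m)$. We write $\gamma$ for the law of $Z\sim\mathcal N(0,I_d)$, and $\phi,\Phi$ for the one-dimensional normal density and distribution function.

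**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and attains its minimum $f^\star$ at some point $x^\star$.

The algorithms use only ranks, so they may be run on any strictly increasing transformation of $f$.

Fix a selection ratio $\alpha\in(0,1/2]$. The *threshold* and the *selected set* are
$$
r(\theta)=\inf\{c:P_\theta(f\le c)\ge\alpha\},\qquad K=\{z:f(m+Az)\le r(\theta)\}.
$$
The set $K$ is convex. If $r(\theta)>f^\star$, the level set $\{f=r(\theta)\}$ is the boundary of a convex set and is therefore null, so $\gamma(K)=\alpha$. The tail statistics we use are
$$
g=\mathbb E[Z\mid Z\in K],\qquad G=\mathbb E[ZZ^\top\mid Z\in K]-I,\qquad D=\|g\|^2-\operatorname{tr}G .
$$
Thus $D=d-\operatorname{tr}\operatorname{Cov}(Z\mid Z\in K)$ is the total variance removed by selection.

### 2.2 From selection to the CMA-ES update

CMA-ES writes $A_t=\sigma_tM_t^{1/2}$ and keeps two evolution paths, with $p_0=q_0=0$. In generation $t$ it draws independent $z_1,\dots,z_\lambda\sim\gamma$ and evaluates $f(m_t+A_tz_i)$. Let $\mathcal I$ index the $\mu=\alpha\lambda\in\mathbb N$ smallest values, with ties broken arbitrarily, and put
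$$
\hat g=\frac1\mu\sum_{i\in\mathcal I}z_i,\qquad \hat S=\frac1\mu\sum_{i\in\mathcal I}z_iz_i^\top .
$$
With $\chi_d=\mathbb E\|Z\|$, the update is
$$
\begin{aligned}
m_{t+1}&=m_t+A_t\hat g,\\
p_{t+1}&=(1-c_\sigma)p_t+\sqrt{c_\sigma(2-c_\sigma)\mu}\;\hat g,\\
q_{t+1}&=(1-c_c)q_t+\sqrt{c_c(2-c_c)\mu}\;M_t^{1/2}\hat g,\\
M_{t+1}&=(1-c_1-c_\mu)M_t+c_1q_{t+1}q_{t+1}^\top+c_\mu M_t^{1/2}\hat SM_t^{1/2},\\
\sigma_{t+1}&=\sigma_t\exp\!\Big(\frac{c_\sigma}{d_\sigma}\Big(\frac{\|p_{t+1}\|}{\chi_d}-1\Big)\Big).
\end{aligned}\tag{1}
$$
This is the algorithm of Hansen (2016) with equal weights on the selected points, without negative weights or the path-stalling heuristic.

Let $\nu\in(0,1/2]$ be a sufficiently small constant depending only on $\alpha$, and set
$$
L=\sqrt{2\log(d/\nu)},\qquad \kappa=\frac{\nu^2}{dL},\qquad \eta=\frac{\nu^3}{dL^2},\qquad R=\frac{dL}{\nu^3}.\tag{2}
$$
Throughout, $C$ denotes a constant that depends on $\alpha$ but not on the choice of $\nu$, and $C'$ one that may depend on both. Their values can change between occurrences.

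**Assumption 2.** The parameters satisfy
$$
c_\mu=\eta,\qquad \frac{c_\sigma}{d_\sigma}=\frac{\kappa\chi_d}{\sqrt\mu},\qquad 0\le c_1\le\frac{\nu\eta\kappa}{\mu},\qquad 1-\nu\kappa\le c_\sigma\le1,\qquad \frac14\le c_c\le1 .
$$

At the population sizes used below, the default formulas for $c_\sigma$ and $c_c$ meet the last two conditions. The bound on $c_1$ makes the rank-one term a small perturbation.

### 2.3 A best-of-$N$ surrogate objective

The threshold alone does not certify progress. When the step size is far too small, $r(\theta)$ barely moves for a long time. We therefore also track the far tail. Associate with $\theta$ the Student-type probability density
$$
\pi_\theta(x)=\frac{c_{d,R}}{\det A}\Big(R^2+\|A^{-1}(x-m)\|^2\Big)^{-d}.
$$
The algorithm never samples from it. For a target level $v$, let
$$
N_v(\theta)=1/\pi_\theta(f\le v).
$$
This is the budget that best-of-$N$ sampling from $\pi_\theta$ needs to reach $v$. For $r(\theta)>v$, the surrogate objective is
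$$
J_v(\theta)=-\log N_v(\theta)-a\log\big(r(\theta)-v\big),\qquad a=\frac{20d}{\nu}.\tag{3}
$$
Since $N_v\ge1$, a large value of $J_v$ forces the threshold to be close to $v$.

### 2.4 Ascent of the surrogate objective

The update sees only $g$ and $G$, whereas $N_v$ concerns points that the population almost never contains. The next lemma connects the two.

**Lemma 1 (tail extrapolation).** *Let $K$ be convex with $\gamma(K)=\alpha$. Let $y\in K$ and $w=y-g$. Then $D\ge0$ and $g\cdot w\ge-D$. Moreover, for every $L>0$,*
$$
-w^\top Gw\;\le\;L\|w\|\,(g\cdot w+2D)+\frac{e^{-L^2/2}}{\alpha}\|w\|^2 .\tag{4}
$$

To read (4), divide by $\|w\|^2$ and let $y$ be far away. Selection can then shrink the distribution appreciably in the direction of $y$ only if it also shifts the mean toward $y$. A shift of the mean is exactly what makes CMA-ES increase its step size.

The second lemma says that selection always either moves or contracts the distribution.

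**Lemma 2.** *Let $K$ be convex with $\gamma(K)=\alpha$, and let $b_0=\phi(\Phi^{-1}(\alpha))$. Then $\|g\|\ge\alpha/4$ or $\operatorname{tr}G\le-b_0$.*

Call a step $\theta\to\theta'$ *accurate* if, in the standard coordinates of $\theta$, the new search distribution is $\mathcal N(h,V)$ with
$$
V=e^{2s}(I+\eta H),\qquad \|h-g\|\le\kappa,\qquad \|H-G\|_{\rm op}\le\kappa,\qquad \big|s-\kappa\|g\|\big|\le\kappa^2.\tag{5}
$$

**Proposition 1.** *Let Assumption 1 hold, let $f^\star<v<r(\theta)$, and let the step $\theta\to\theta'$ be accurate. Then $r(\theta')\le r(\theta)$, and either $r(\theta')\le v$ or*
$$
J_v(\theta')\ge J_v(\theta)+b_0\eta/4 .
$$

The gain does not depend on $f$, $\theta$ or $v$. One update therefore serves all target levels at once. Appendix B proves these three statements.

## 3 Finite-population guarantees

### 3.1 Estimating the tail statistics

The same population is used to locate the threshold and to estimate the moments. The following bound accounts for both errors.

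**Lemma 3.** *Suppose $\gamma(K)=\alpha$. Let $\zeta\in(0,1/2]$ and $\ell\ge1$. If $\lambda\ge C\ell\,\zeta^{-2}\big(d+\log^2(1/\zeta)\big)$, then with probability at least $1-7e^{-\ell}$,*
$$
\|\hat g-g\|\le\zeta\qquad\text{and}\qquad\|\hat S-I-G\|_{\rm op}\le\zeta .\tag{6}
$$

### 3.2 Implication for CMA-ES

Write $r_t=r(\theta_t)$. Each sample in generation $t$ has value at most $r_t$ with probability at least $\alpha$. We measure the quality of the initial state by
$$
\rho_0=\|A_0^{-1}(x^\star-m_0)\|,\qquad \Delta_0=\max_{\|z\|^2\le2d}f(m_0+A_0z)-f^\star .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $T\ge1$, $\delta\in(0,1)$ and $\lambda\ge C'd^3\log(2d)\log(7T/\delta)$. For every initial state, with probability at least $1-\delta$, CMA-ES satisfies*
$$
\min_{k\le t}r_k-f^\star\;\le\;2d(1+\rho_0)\,\Delta_0\,\exp\!\Big(-\frac{t}{C'd^2\log(2d)}\Big)\qquad\text{for all }t\le T .
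$$

Thus accuracy $\varepsilon\le\Delta_0$ takes
$$
O\Big(d^2\log(2d)\,\log\frac{2d(1+\rho_0)\Delta_0}{\varepsilon}\Big)
$$
generations, each with $\widetilde O(d^3)$ evaluations. The learning rates do not depend on $f$ or on the initial state.

**Remark 1.** Take $f(x)=(x-x^\star)^\top Q(x-x^\star)$ with $Q\succ0$, and $M_0=I$. Then $\Delta_0\le\lambda_{\max}(Q)(\|m_0-x^\star\|+\sigma_0\sqrt{2d})^2$, while $f(x)\le\lambda_{\min}(Q)\varepsilon^2$ implies $\|x-x^\star\|\le\varepsilon$. Ill-conditioning therefore costs only an additive $O(d^2\log(2d)\log\operatorname{cond}(Q))$ generations.

For these parameters the exponent of $d$ cannot be lowered.

**Proposition 2.** *In the setting of Theorem 1, let $f(x)=\|x\|_\infty$, $A_0=I$ and $\varepsilon\le\alpha^2$. With probability at least $1-\delta$, every $t\le T$ with $r_t\le\varepsilon$ satisfies $t\ge d^2\log(1/\varepsilon)/C$.*

### 3.3 Implication for the cross-entropy method

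The cross-entropy method has no step-size control. We consider its full-covariance form with smoothing rate $\bar\eta$. With $A_t=\Sigma_t^{1/2}$, the update is
$$
m_{t+1}=m_t+A_t\hat g,\qquad \Sigma_{t+1}=(1-\bar\eta)\Sigma_t+\bar\eta A_t(\hat S-\hat g\hat g^\top)A_t .\tag{7}
$$
Here quasi-convexity suffices, and the benchmark is best-of-$N$ sampling from the initial Gaussian.

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R$ have convex sublevel sets and Lebesgue-null level sets. Let $N\ge2$ and $n=d+\log N$, and suppose $P_{\theta_0}(f\le v)\ge1/N$. There are a rate $\bar\eta$ of order $1/(n\log^2(2n))$ and a horizon $T\le C'n^2\log^3(2n)$, both depending only on $(\alpha,n)$, with the following property. If $\lambda\ge C'n^3\log^3(2n)\log(7T/\delta)$, then with probability at least $1-\delta$ the iteration (7) has $r_t\le v$ for some $t<T$.*

Appendix C proves the results of this section.

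## 4 Discussion

Under convexity, the selected fraction of a population carries enough information to improve a best-of-$N$ objective for exponentially large $N$. This supplies a Lyapunov function for CMA-ES and a polynomial running time on convex objectives. Three questions remain.

- Theorem 1 uses equal weights because the proof needs one threshold that decreases monotonically. The default weights mix many thresholds. We do not know whether the theorem survives, or whether populations of size $O(\log d)$ suffice.
- The population grows with $\log T$, hence with $\log\log(1/\varepsilon)$. A fixed population over an infinite horizon would require control of the rare generations in which the threshold rises.
- Noisy rankings replace the indicator of $K$ by a soft selection probability. It would be useful to know which noise models preserve (4).

## Appendix A. Additional related work

**Convergence of evolution strategies.** Jägersküpper (2006) and Akimoto et al. (2022) bound hitting times for elitist strategies without an unrestricted covariance matrix. Touré et al. (2023) treat step-size adaptation with recombination on scaling-invariant functions. Akimoto (2012) analyzes an idealized covariance update on quadratics, and Glasmachers and Krause (2022) analyze a strategy that estimates curvature from function values.

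The closest result to Theorem 1 is that of Gissler (2024). It covers an infinite horizon with a fixed population and describes the limiting covariance, which our theorem does not. Our theorem gives a non-asymptotic rate and is not restricted to ellipsoidal level sets.

For the cross-entropy method, Margolin (2005) and Hu et al. (2007) prove asymptotic convergence of modified schemes. Slow smoothing of the variance is a heuristic recommended by Kroese et al. (2006).

**Tail objectives.** The analysis of Li, Qian and Mou (2026) has a similar outline to ours: form a best-of-$N$ surrogate, control its change through top-$\alpha$ statistics, and then bound the finite-sample error. They use Gaussian-tail formulas where we use (4). Ollivier et al. (2017) and Akimoto and Ollivier (2013) showed that idealized truncation selection improves the threshold. The use of Jensen's inequality in Step 1 of the proof of Proposition 1 follows the latter paper. The case split in Lemma 2 is in the spirit of De and Servedio (2021).

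**Polynomial-time convex optimization.** Purpose-built polynomial algorithms have long been known (Nemirovski and Yudin, 1983; Bertsimas and Vempala, 2004). We do not claim a better oracle complexity. Our volume arguments descend from the ellipsoid method. Keeping the optimum inside a slowly shrinking Gaussian ellipsoid, as in the proof of Theorem 2, is also the strategy of Lattimore and György (2023), whose algorithm uses function values.

## Appendix B. Proofs for the population update

Replacing $K$ by its closure changes none of $\gamma(K)$, $g$ and $G$, so we take $K$ closed. Then $g\in K$ by convexity.

Cauchy–Schwarz gives $\mathbb E[1_K\,u\cdot Z]\le\sqrt\alpha$ for unit vectors $u$. It also gives $\mathbb E[1_K(Z^\top BZ-\operatorname{tr}B)]\le\sqrt{2\alpha}\,\|B\|_F$ for symmetric $B$. Hence
$$
\|g\|\le\alpha^{-1/2},\qquad \|G\|_F\le(2/\alpha)^{1/2}.\tag{8}
$$

### B.1 Proof of Lemma 1

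For $y\in\mathbb R^d$ and a bounded Lipschitz function $\psi$, define
$$
\mathcal D_y(\psi)=\mathbb E\Big[1_K(Z)\Big\{\psi(Z)\big(y\cdot Z-\|Z\|^2+d\big)-(y-Z)\cdot\nabla\psi(Z)\Big\}\Big].
$$
We first show that
$$
\mathcal D_y(\psi)\ge0\qquad\text{whenever }y\in K\text{ and }\psi\ge0.\tag{9}
$$
For $\beta\in[0,1)$ let $Z_\beta=(1-\beta)Z+\beta y$. By convexity, $Z\in K$ implies $Z_\beta\in K$. Therefore
$$
\mathbb E[1_K(Z)\psi(Z_\beta)]\le\mathbb E[1_K(Z_\beta)\psi(Z_\beta)],
$$
with equality at $\beta=0$. We compare right derivatives at $0$. By dominated convergence, the left side has derivative $\mathbb E[1_K(Z)(y-Z)\cdot\nabla\psi(Z)]$. On the right side we differentiate the density of $\mathcal N(\beta y,(1-\beta)^2I)$, whose score at $\beta=0$ is $y\cdot z-\|z\|^2+d$. This proves (9).

Taking $\psi=1$ gives
$$
0\le\mathcal D_y(1)=\alpha(y\cdot g-\operatorname{tr}G)=\alpha(g\cdot w+D).
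$$
The choice $y=g$ gives $\mathcal D_g(1)=\alpha D\ge0$.

For (4), assume $w\ne0$. Put $u=w/\|w\|$ and $\xi=u\cdot Z$. Let $\psi(z)$ equal $L$ plus the truncation of $u\cdot z$ to $[-L,L]$, so that $0\le\psi\le2L$. Applying (9) to $2L-\psi$ at the point $g$ gives $\mathcal D_g(\psi)\le2L\alpha D$. By the definition of $\mathcal D$,
$$
\mathcal D_y(\psi)-\mathcal D_g(\psi)=\|w\|\,\mathbb E\big[1_K(Z)\big(\psi(Z)\xi-1\{|\xi|<L\}\big)\big].
$$
Pointwise,
$$
\psi(Z)\xi-1\{|\xi|<L\}\le L\xi+\xi^2-1+1\{|\xi|\ge L\},
$$
and $\mathbb P(|\xi|\ge L)\le e^{-L^2/2}$. Therefore
$$
0\le\mathcal D_y(\psi)\le2L\alpha D+\|w\|\big(\alpha L\,u\cdot g+\alpha\,u^\top Gu+e^{-L^2/2}\big).
$$
Multiplying by $\|w\|/\alpha$ gives (4). ∎

### B.2 Proof of Lemma 2

Suppose first that $K$ omits a point of norm at most $\alpha$. By separation, some unit vector $u$ satisfies $u\cdot z\le\alpha$ on $K$. Given $Z\in K$, the variable $\alpha-u\cdot Z$ is nonnegative and has density at most $1/(\alpha\sqrt{2\pi})$. Its mean is therefore at least $\alpha\sqrt{2\pi}/2>5\alpha/4$. Hence $-u\cdot g\ge\alpha/4$.

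Otherwise $K$ contains the ball of radius $\alpha$ about the origin. For $\beta>0$, the set $(1+\beta)K=K+\beta K$ then contains the $\alpha\beta$-neighborhood of $K$. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$
\gamma((1+\beta)K)\ge\Phi\big(\Phi^{-1}(\alpha)+\alpha\beta\big),
$$
with equality at $\beta=0$. There the left side has derivative $\mathbb E[1_K(d-\|Z\|^2)]=-\alpha\operatorname{tr}G$, and the right side has derivative $\alpha b_0$. Hence $\operatorname{tr}G\le-b_0$. ∎

### B.3 Proof of Proposition 1

The definitions (2) give $L\ge1$ and
$$
\eta L=\nu\kappa=\frac1R,\qquad d\kappa^2=\nu\eta,\qquad d\kappa\le\nu,\qquad \frac{dL}{R}=\nu^3,\qquad e^{-L^2/2}=\frac\nu d.\tag{10}
$$
By (5), (8) and $\eta\le\kappa$, whenever $|\tilde s|\le C\kappa$ we have
$$
\big\|e^{-2\tilde s}(I+\eta H)^{-1}-\big((1-2\tilde s)I-\eta G\big)\big\|_{\rm op}\le C\kappa^2.\tag{11}
$$

Write $r=r(\theta)$ and $r'=r(\theta')$. Fix $x$ with $f(x)\le v$. Its standard coordinate $y$ lies in $K$. Put
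$$
w=y-g,\qquad \tau=\frac{\|g\|}{10R}\,1\{\|w\|\le2R\}.
$$

**Step 1: the threshold.** We prove
$$
r'-v\le e^{-\tau}(r-v).\tag{12}
$$
By convexity, the objective is at most $v+e^{-\tau}(r-v)$ on the set $y+e^{-\tau}(K-y)$. It suffices to show that this set has $\mathcal N(h,V)$-mass at least $\alpha$. That mass equals $\widetilde P(K)$, where
$$
\widetilde P=\mathcal N(\tilde h,\widetilde V),\qquad \tilde h=h+(e^\tau-1)(h-y),\qquad \widetilde V=e^{2\tau}V .
$$

Let $\mathbf e=\tilde h-g$. If $\tau>0$, then $\|h-y\|\le2R+\kappa$. For small $\nu$ we obtain $\|\mathbf e\|\le\kappa+\|g\|/4$ in all cases, and so $\|\mathbf e\|^2\le2\kappa^2+\|g\|^2/8$.

Let $B=I-\widetilde V^{-1}$. By (11) with $\tilde s=s+\tau$, we can write $B=\eta G+E$ with $\|E\|_{\rm op}\le C\kappa(\|g\|+\kappa)$. By (10),
$$
\|B\|_{\rm op}\le C\nu,\qquad \|E\|_F^2\le C\nu\eta\,(\|g\|^2+\kappa^2).
$$

The conditional second moment of $Z-\tilde h$ given $Z\in K$ is $I+G-gg^\top+\mathbf e\mathbf e^\top$. Jensen's inequality therefore gives
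$$
\begin{aligned}
2\log\frac{\widetilde P(K)}{\alpha}
&\ge2\,\mathbb E\Big[\log\frac{d\widetilde P}{d\gamma}(Z)\;\Big|\;Z\in K\Big]\\
&=\|g\|^2-\|\mathbf e\|^2+\langle B,\,G-gg^\top+\mathbf e\mathbf e^\top\rangle+\operatorname{tr}B+\log\det(I-B).
\end{aligned}
$$
Since $\|B\|_{\rm op}\le1/2$, the last two terms sum to at least $-\|B\|_F^2$. By Young's inequality and $\eta\le1/8$,
$$
\langle B,G\rangle-\|B\|_F^2\ge\frac\eta4\|G\|_F^2-\frac1\eta\|E\|_F^2 .
$$
Also $|\langle B,\mathbf e\mathbf e^\top-gg^\top\rangle|\le C\nu(\|g\|^2+\kappa^2)$. Combining these bounds with $\kappa^2=\nu\eta/d$, we get for small $\nu$
$$
2\log\frac{\widetilde P(K)}\alpha\ge\frac12\|g\|^2+\frac\eta4\|G\|_F^2-\frac{C\nu\eta}{d}.
$$
By Lemma 2, either $\|g\|^2\ge\alpha^2/16$ or $\|G\|_F^2\ge b_0^2/d$. In both cases the right side is positive for small $\nu$. This proves (12), and in particular $r'\le r$.

**Step 2: the far tail.** We prove
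$$
\log\frac{\pi_\theta(x)}{\pi_{\theta'}(x)}\le a\tau-\frac{b_0\eta}4 .\tag{13}
$$
Let $\Lambda(z)=\log(R^2+\|z\|^2)$, which is $(1/R)$-Lipschitz. The left side of (13) equals
$$
\tfrac12\log\det V+d\,\big[\Lambda\big(V^{-1/2}(y-h)\big)-\Lambda(y)\big].
$$
For the first term, $\log\det(I+\eta H)\le\eta\operatorname{tr}H$. With (5), (8) and (10), this gives
$$
\begin{aligned}
\tfrac12\log\det V&\le d\kappa\|g\|+d\kappa^2+\frac\eta2\big(\|g\|^2-D+d\kappa\big)\\
&\le(1+C\nu)\,d\kappa\|g\|-\frac{\eta D}2+C\nu\eta .
\end{aligned}\tag{14}
$$
For the second term, pass from $y$ to $w$, then to $V^{-1/2}w$, and then to $V^{-1/2}(y-h)$. Using the Lipschitz bound for the first and last moves and $\log(1+c)\le c$ for the middle one,
$$
\Lambda\big(V^{-1/2}(y-h)\big)-\Lambda(y)\le\frac{\|g\|+2\kappa}{R}+\frac{w^\top(V^{-1}-I)w}{R^2+\|w\|^2}.
$$
By (5), (11) and Lemma 1,
$$
w^\top(V^{-1}-I)w\le\|w\|^2\Big(-2\kappa\|g\|+C\kappa^2+\eta L\|g\|+\frac{\nu\eta}{\alpha d}\Big)+2\eta L\|w\|D .
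$$
Put $\omega=\|w\|^2/(R^2+\|w\|^2)$. Using $2\|w\|/(R^2+\|w\|^2)\le1/R$ and (10), we obtain
$$
d\,\big[\Lambda\big(V^{-1/2}(y-h)\big)-\Lambda(y)\big]\le(2\nu-2\omega)\,d\kappa\|g\|+\nu^3\eta D+C\nu\eta .\tag{15}
$$

Lemma 2 and $D\ge0$ imply $D\ge b_0-4b_0\|g\|/\alpha$. We add (14) and (15), insert this bound, and use $\eta\le\nu\kappa$. For small $\nu$,
$$
\log\frac{\pi_\theta(x)}{\pi_{\theta'}(x)}\le(1-2\omega+C\nu)\,d\kappa\|g\|-\frac{b_0\eta}4 .
$$
If $\|w\|>2R$, then $\omega>4/5$ and the first term is at most $0=a\tau$. Otherwise it is at most $2d\kappa\|g\|=a\tau$. This proves (13).

**Step 3: conclusion.** Suppose $r'>v$. Eliminating $\tau$ between (12) and (13) gives
$$
\frac{\pi_{\theta'}(x)}{(r'-v)^a}\ge e^{b_0\eta/4}\,\frac{\pi_\theta(x)}{(r-v)^a}\qquad\text{for every }x\text{ with }f(x)\le v .
$$
The set of such $x$ has positive volume because $v>f^\star$. Integrate over it and take logarithms. ∎

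## Appendix C. Proofs for finite populations

### C.1 Proof of Lemma 3

Let $\mathcal I_K=\{i:z_i\in K\}$. For a unit vector $u$, the variables $1_K(Z)\,u\cdot Z$ and $1_K(Z)(u\cdot Z)^2$ have sub-exponential norms bounded by an absolute constant. Their means are $\alpha\,u\cdot g$ and $\alpha\,u^\top(I+G)u$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points (Vershynin, 2018, Sections 2.8, 4.2 and 4.4). With probability at least $1-4e^{-\ell}$,
$$
\Big\|\frac1\mu\sum_{i\in\mathcal I_K}z_i-g\Big\|+\Big\|\frac1\mu\sum_{i\in\mathcal I_K}z_iz_i^\top-I-G\Big\|_{\rm op}\le C\sqrt{\frac{d+\ell}\lambda}.
$$

It remains to replace $\mathcal I_K$ by $\mathcal I$. Every sample inside $K$ ranks ahead of every sample outside it, so one of these index sets contains the other. Let $k=\lceil\sqrt{\lambda\ell}\,\rceil\le\lambda$. By Hoeffding's inequality, they differ in at most $k$ indices with probability at least $1-2e^{-\ell}$.

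A $k\times d$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt d+c$ with probability at least $1-e^{-c^2/2}$ (Davidson and Szarek, 2001). There are at most $(e\lambda/k)^k$ index sets of size $k$. So, with probability at least $1-e^{-\ell}$, every index set $\mathcal J$ of size at most $k$ satisfies
$$
\Big\|\sum_{i\in\mathcal J}z_iz_i^\top\Big\|_{\rm op}\le C\big(k\log(e\lambda/k)+d+\ell\big).
$$
The same bound holds for $\|\sum_{i\in\mathcal J}z_i\|$, because $u\cdot z\le1+(u\cdot z)^2$. Both errors in (6) are therefore at most
$$
C\Big(\sqrt{(d+\ell)/\lambda}+\sqrt{\ell/\lambda}\,\log(e\lambda/\ell)\Big).
$$
This is at most $\zeta$ under the stated condition on $\lambda$. ∎

### C.2 Proof of Theorem 1

Apply Lemma 3 conditionally on the past, with $\zeta=\nu\kappa$ and $\ell=\log(7T/\delta)$. With probability at least $1-\delta$, (6) holds in every generation $t<T$ with $r_t>f^\star$. We work on this event.

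**The steps are accurate.** Consider $t<T$ with $r_0,\dots,r_t>f^\star$. In all these generations $\|\hat g\|\le C$. The mean shift is $h=\hat g$, so $\|h-g\|\le\kappa$.

Since $c_\sigma\ge1/2$, induction gives $\|p_t\|\le C\sqrt\mu$. Since $c_\sigma\le\sqrt{c_\sigma(2-c_\sigma)}\le1$,
$$
\|p_{t+1}/\sqrt\mu-\hat g\|\le C(1-c_\sigma)\le C\nu\kappa .
$$
The log step size changes by $s=\kappa(\|p_{t+1}\|-\chi_d)/\sqrt\mu$, and $\chi_d/\sqrt\mu\le\sqrt{d/\mu}\le\nu\kappa$. Hence $|s-\kappa\|g\||\le C\nu\kappa^2\le\kappa^2$.

Let $\tilde q_{t+1}=M_t^{-1/2}q_{t+1}/\sqrt\mu$ and $\tilde q_0=0$. We have $M_t\succeq0.9M_{t-1}$ and $c_c\ge1/4$. Thus $\|\tilde q_{t+1}\|\le0.8\|\tilde q_t\|+C$, and so $\|\tilde q_{t+1}\|\le C$. The update (1) has the form (5) with
$$
H=\hat S-I+\frac{c_1}{\eta}\big(\mu\,\tilde q_{t+1}\tilde q_{t+1}^\top-I\big).
$$
Hence $\|H-G\|_{\rm op}\le C\nu\kappa\le\kappa$, and the step is accurate.

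**Summing the gains.** By Markov's inequality, $\gamma(\|z\|^2\le2d)\ge1/2\ge\alpha$. Hence $r_0-f^\star\le\Delta_0$.

Fix $t\le T$. There is nothing to prove if $\min_{k\le t}r_k=f^\star$. Otherwise let $0<\varepsilon<\min_{k\le t}r_k-f^\star$ and $v=f^\star+\varepsilon/2$. Proposition 1 and $N_v(\theta_t)\ge1$ give
$$
\frac{b_0\eta t}4\le J_v(\theta_t)-J_v(\theta_0)\le\log N_v(\theta_0)+a\log\frac{2\Delta_0}\varepsilon .\tag{16}
$$

**The initial budget.** Work in the standard coordinates of $\theta_0$, and let $\Omega_d$ be the volume of the unit ball. Splitting the integral at $\|z\|=R$ gives
$$
\int(R^2+\|z\|^2)^{-d}\,dz\le2\Omega_dR^{-d}.
$$
Contract the ball $\{\|z\|^2\le2d\}$ toward the minimizer by the factor $\beta=\varepsilon/(2\Delta_0)$. By convexity, $f\le v$ on the contracted ball. Its radius is at least $\beta$, and its points satisfy $\|z\|^2\le\max(\rho_0^2,2d)\le\rho_0^2+R^2$. Therefore
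$$
\frac1{N_v(\theta_0)}\ge\frac12\Big(\frac{\beta}{2R(1+\rho_0^2)}\Big)^d .
$$
Inserting this into (16) and using (2) and (3),
$$
t\le C'd^2\log(2d)\,\log\frac{2d(1+\rho_0)\Delta_0}{\varepsilon}.
$$
Let $\varepsilon$ increase to $\min_{k\le t}r_k-f^\star$ and rearrange. ∎

### C.3 Proof of Proposition 2

Here $r_t>0=f^\star$ always holds. On the event of Section C.2, all $T$ steps are therefore accurate.

The selected set is a polytope with $2d$ facets. Write the $j$th constraint as $u_j\cdot z\le h_j$ with $\|u_j\|=1$, and let $\Gamma_j\le\phi(h_j)$ be the Gaussian surface area of its facet. The divergence theorem gives
$$
-\alpha\operatorname{tr}G=\sum_jh_j\Gamma_j .
$$
Put $\bar h=\sqrt{2\log(2d)}$. Nazarov's bound states that an intersection of $k\ge2$ halfspaces has Gaussian surface area $O(\sqrt{\log k})$ (Klivans et al., 2008). So the facets with $h_j\le\bar h$ contribute at most $C\bar h^2$. The others contribute at most $2d\,\bar h\,\phi(\bar h)\le\bar h$. Thus $\operatorname{tr}G\ge-C\log(2d)$.

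By (5) and (8), $\|H\|_F\le C$. Hence
$$
\log\frac{\det A_{t+1}}{\det A_t}\ge-d\kappa^2+\frac\eta2(\operatorname{tr}G-d\kappa)-C\eta^2\ge-C\eta\log(2d)\ge-\frac Cd .
$$
If $r_t\le\varepsilon$, then
$$
\alpha\le P_{\theta_t}(\|x\|_\infty\le\varepsilon)\le\varepsilon^d/\det A_t\le\varepsilon^de^{Ct/d}.
$$
Since $\varepsilon\le\alpha^2$, this gives $Ct/d\ge(d/2)\log(1/\varepsilon)$. ∎

### C.4 Proof of Theorem 2

Let $b_1=\min(\alpha^2/16,b_0)$. Lemmas 1 and 2 give $\|g\|^2+D\ge b_1$. Take $\nu$ small, then $C_1=C_1(\alpha,\nu)$ large, and set
$$
\bar R=C_1n\log^{3/2}(2n),\qquad \bar L=\sqrt{2\log\bar R},\qquad \bar\eta=\frac{\nu}{\bar L\bar R},\qquad T=\Big\lfloor\frac{2\bar R^2}{b_1}\Big\rfloor+1 .
$$
Since level sets are null, $\gamma(K)=\alpha$ in every generation. By Lemma 3, with probability at least $1-\delta$, (6) holds with $\zeta=\nu/\bar R$ for all $t<T$. We work on this event.

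In standard coordinates the new search distribution is $\mathcal N(\hat g,I+\bar\eta H)$, where
$$
\|H-(G-gg^\top)\|_{\rm op}\le C\nu/\bar R .
$$

**One generation.** Let $y\in K$ with $\|y\|\le\bar R$, and let $y'$ be the standard coordinate of the same point after the update. Put $w=y-g$, so that $\|w\|\le2\bar R$. Expanding $(I+\bar\eta H)^{-1}$ gives
$$
\|y'\|^2\le\|w\|^2+\bar\eta\big(-w^\top Gw+(g\cdot w)^2\big)+C\nu .
$$
Let $W=g\cdot w+D$, which is nonnegative by Lemma 1. Then
$$
\|w\|^2=\|y\|^2-\|g\|^2+2D-2W,\qquad (g\cdot w)^2\le\|g\|\,\|w\|\,(W+D).
$$
Applying (4) with $\bar L$ in place of $L$,
$$
\bar\eta\big(-w^\top Gw+(g\cdot w)^2\big)\le C\nu(W+D)+C\nu .
$$
For small $\nu$ it follows that
$$
\|y'\|^2\le\|y\|^2-\|g\|^2+3D+C\nu\le\|y\|^2-b_1+4D+C\nu .
$$
Let $U_t=\log(\det A_0/\det A_t)$. Since $\bar R\ge d$,
$$
U_{t+1}-U_t\ge-\frac{\bar\eta}2\operatorname{tr}H\ge\frac{\bar\eta}2(D-C\nu).
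$$
Therefore
$$
\|y'\|^2\le\|y\|^2-\frac{b_1}2+\frac8{\bar\eta}(U_{t+1}-U_t).\tag{17}
$$

**The target set stays within reach.** Write $y_t(x)=A_t^{-1}(x-m_t)$, and let
$$
X=\{x:f(x)\le v,\ \|y_0(x)\|^2\le6n\}.
$$
We have $\mathbb P(\|Z\|^2>2d+3c)\le e^{-c}$ for $c>0$ (Laurent and Massart, 2000). With $c=\log(2N)$, this gives $P_{\theta_0}(X)\ge1/(2N)$. Hence $y_0(X)$ has volume at least $1/N$, and $y_t(X)$ has volume at least $e^{U_t}/N$.

Suppose that $r_t>v$ for all $t<T$, so that $y_t(X)\subseteq K$ in each generation. We show by induction that
$$
\|y_t(x)\|^2+b_1t/2\le\bar R^2\qquad\text{for all }x\in X\text{ and }t\le T.\tag{18}
$$
The case $t=0$ is immediate. Assume (18) up to time $t<T$. The update moves the mean by at most $C$ and rescales lengths by a factor of at most $1+C\nu$, so $\|y_{t+1}(x)\|\le3\bar R$ on $X$. Comparing volumes with a cube of side $6\bar R$ gives
$$
U_{t+1}\le\log N+d\log(6\bar R)\le n\log(6\bar R).
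$$
Summing (17) over generations $0,\dots,t$ now yields
$$
\|y_{t+1}(x)\|^2+\frac{b_1(t+1)}2\le6n+\frac{8\bar L\bar R}{\nu}\,n\log(6\bar R)\le\bar R^2,
$$
where the last inequality holds for large $C_1$. This proves (18).

At $t=T$, (18) contradicts $T>2\bar R^2/b_1$. Hence $r_t\le v$ for some $t<T$. ∎
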